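# A Sharp Growth Threshold for Reliable Lookahead on Game Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When different sequences of moves lead to the same position, a game is a graph rather than a tree. Such transpositions have long been suspected of protecting deep search from pathology. This paper determines how slowly the number of positions must grow to guarantee that deep search can succeed.

The games are acyclic win–loss games. The evaluation function has finite range, and its errors at distinct positions are independent, with known distributions. A decision procedure may use the values of all positions within the search depth. Let $J>0$ be the smaller of the two Kullback–Leibler divergences between the values returned on won and on lost positions, and let $N_k$ be the number of positions at distance $k$ from the root. If

$$\limsup_{k\to\infty}\frac{\ln N_k}{\sqrt k}<\sqrt{8J},$$

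then some procedure chooses a correct move with probability tending to 1 as the depth increases, whatever the structure of the game. For finite $J$ the constant is best possible: with any larger constant, there is a graph of bounded branching on which every procedure, at every depth, has worst-case success probability below any prescribed positive number. Similarly, for finite $J$, the depth needed in the worst case on graphs of width $N$ is asymptotic to $(\ln N)^2/2J$. On games whose moves subtract one of finitely many vectors, exponentially small error is attained in polynomial time.

Categories and Subject Descriptors: G.2.2 [**Discrete Mathematics**]: Graph Theory; H.1.1 [**Models and Principles**]: Systems and Information Theory; I.2.8 [**Artificial Intelligence**]: Problem Solving, Control Methods, and Search

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Entropy, game playing, pathology, transpositions

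## 1. *Introduction*

A game-playing program looks ahead in the hope that many unreliable evaluations can be combined into one reliable decision. Nau [8] showed that minimaxing need not accomplish this. With independent evaluation errors, there are infinitely many game trees on which a deeper minimax search brings the decision closer to a random choice.

Several explanations have been offered for the rarity of this pathology in practice, including early terminal positions [11] and similarity between nearby positions [10]. Another is that games are usually graphs. Nau observed that the analysis for trees does not apply to graphs, since a position reached in two ways is misjudged in the same way both times. He also reported that in Bachet's game the quality of a minimax decision does not depend on the depth [8, Sec. 7.4.3]. In [9] he found that one pathological class of games ceases to be pathological when transpositions are introduced, and suggested that this is a general tendency.

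A separate line of work changes the decision procedure. Delcher and Kasif [5] used Bayesian inference from evaluations at several levels of a tree. The closest positive result that we know is due to Althöfer [2]. His incremental negamax algorithm uses the evaluations of interior nodes, and its error is exponentially small in the depth provided that the evaluation errors are independent and sufficiently small. We know of no earlier criterion that covers arbitrary game graphs and weak evaluation functions.

This paper gives such a criterion. It involves only the number of distinct positions at each depth and one number $J$ measuring the accuracy of the evaluation function. *If there are at most $\exp(\kappa\sqrt k)$ positions at depth $k$, where $\kappa<\sqrt{8J}$, then deep search can be made almost certainly correct on every game. This is false for every $\kappa>\sqrt{8J}$.* The positive half uses a procedure other than minimaxing. The negative half applies to all procedures, regardless of their cost.

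As an example, the function $e_2$ of [8] returns $0,1,2,3$ with probabilities $0.1,0.2,0.3,0.4$ on won positions, and with the reversed probabilities on lost ones. Here $\sqrt{8J}\approx1.911$. Thus $e_2$ suffices on every graph that grows no faster than $\exp(1.90\sqrt k)$, but not on some graph that grows no faster than $\exp(1.92\sqrt k)$. On a graph of polynomial growth, even an evaluation function that is right only 51 percent of the time suffices, although the number of lines of play may be exponential.

The proofs adapt two ideas from information theory. The positive half uses an entropy inequality in the manner of "Mrs. Gerber's lemma" [13, 14], applied one level at a time. Similar accounting appears in [1], where the noise disturbs a computation rather than its observer. The negative half uses privacy amplification [4, 6] to build a game that hides its outcome. Private circuits [7] have a related aim, but they may draw fresh random bits throughout the circuit. In a game, everything is determined by the positions at the search horizon.

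Section 2 sets out the model, and Section 3 constructs the games used for the negative results. Section 4 contains three preliminary theorems, from which the central results are derived in Section 5. Section 6 gives an efficient procedure for slowly growing games, and Section 7 discusses the scope of the results.

## 2. *A Mathematical Model*

The model is that of [8], with graphs in place of trees and arbitrary procedures in place of minimaxing.

**2.1. Games and Game Graphs.** A *game graph* $\Gamma$ is a finite or infinite acyclic directed graph in which every node has finitely many children and is reachable from a root. Moves alternate between Max and Min. Each terminal node has a prescribed sign, "+" if Max has won and "−" if Min has won.

A *labeling* extends these signs to all nodes so that

1. a nonterminal Max node is "+" exactly when some child is "+";
2. a nonterminal Min node is "+" exactly when every child is "+".

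An infinite graph may have many labelings. They represent the ways in which the game might turn out beyond the reach of the search.

*Level $k$* is the set of nodes whose shortest distance from the root is $k$, and $N_k$ is its size. A node may also be reachable by longer paths. The nodes on levels $0,\dots,k$ form a finite acyclic graph, and all their children lie on levels $0,\dots,k+1$. Backward induction therefore gives the following.

**Fact 2.1.** *Every assignment of signs to level $k+1$ extends uniquely to levels $0,\dots,k$ so that the labeling rules hold on those levels.*

**2.2. Evaluation Functions.** An evaluation function $e$ is described by two probability functions (p.f.s), $f^+$ and $f^-$, on a finite set. Given the labeling, the values $e(g)$ at distinct nodes are independent, with p.f. $f^+$ at "+" nodes and $f^-$ at "−" nodes. Each node has one value, however often it is visited.

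We assume throughout that $e$ is *informative*, meaning that $f^+\ne f^-$. Put

$$\mathrm{KL}(f\|f')=\sum_y f(y)\ln\frac{f(y)}{f'(y)},\qquad J=\min\{\mathrm{KL}(f^+\|f^-),\ \mathrm{KL}(f^-\|f^+)\}.$$

Then $0<J\le\infty$. In [8] the two p.f.s are mirror images, so the two divergences coincide. If $e$ simply reports the sign and errs with probability $p$, then $J=(1-2p)\ln((1-p)/p)$.

**2.3. Choosing a Move.** A *depth $d$ procedure* knows $\Gamma$, $f^+$, and $f^-$, but not the labeling. It sees $e(g)$ for every node on levels $0,\dots,d$, and chooses a child of the root, possibly at random. The choice is *correct* if that child has the same sign as the root. The best probability of correct decision that can be guaranteed is

$$D(\Gamma,e,d)=\max_{\text{procedures}}\ \min_{\text{labelings}}\ \Pr[\text{the choice is correct}].$$

Access to interior values is essential. Suppose that the root leads to two lines of forced moves, exactly one of which wins. A procedure that sees only level $d$ does no better at one depth than at another.

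## 3. *"Register" Games*

This section assumes $J<\infty$. In the graphs constructed here, every arc goes from one level to the next, and Max moves on even levels. We picture the root at the top, so that signs are computed upward.

**3.1. Registers and Rounds.** A *register* is a set of nodes on one level, indexed by a finite vector space over $\mathrm{GF}(2)$. Its *length* is the dimension of that space. It *holds* $x$ if node $x$ is "+" and its other nodes are "−". A register is *copied* to the level above by giving each node of the copy one child, the corresponding node of the original.

Let $U$ and $V$ be registers on an even level, and let $\varphi$ be a linear map from $U\times V$ onto a space $Z$. One level up, place a register indexed by $U\times V$, in which the Min node $(u,v)$ has children $u$ and $v$. Above it, place a register indexed by $Z$, in which the Max node $z$ has children $\varphi^{-1}(z)$. If $U$ and $V$ hold $u$ and $v$, the new registers hold $(u,v)$ and $\varphi(u,v)$. The same construction works with $V$ omitted.

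Fix positive integers $n$ and $\beta$. A *round* computes a new collection of registers from an old one. Each new register holds a linear function of at most two old registers, of total length at most $2n$, and is indexed by the image of that function.

Such a function is a composition of $\lceil 2n/\beta\rceil$ linear surjections whose kernels have dimension at most $\beta$. A round can therefore be built from $2\lceil 2n/\beta\rceil$ levels, in which each node has between 1 and $2^\beta$ children. Each level has one register for each new register, and its length is at most the total length of the arguments.

**3.2. Hashing Blocks.** Fix integers $R\ge1$ and $q\ge2$, and let $n\ge2q$. Consider a linear map whose input is at most $R$ registers of length $n$, and whose output is at most $R$ registers of length at most $n+1$. A *hashing block* computes this map in $Rq+1$ rounds.

The first round cuts each input into $q$ pieces of length at most $\lceil n/q\rceil$. Each later round copies the pieces and adds the contribution of one piece to a running sum for each output. Once all pieces have been used, any remaining rounds only copy.

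Each level of the block has at most $R(q+1)$ registers. Their lengths are at most $n+1+\lceil n/q\rceil\le(1+2/q)n$. The total number of registers in the block is at most

$$S(n)=2R(q+1)(Rq+1)\lceil 2n/\beta\rceil. \tag{3.1}$$

**3.3. The Basic Definition.** The parameters are a number $\eta\in(0,1/5)$, positive integers $q,K,m,\beta$, and a finite or infinite sequence of integers $n_0,n_1,\ldots\ge 2q$ with $|n_t-n_{t-1}|\le1$. Put $R=2Km$.

For $K<i\le2K$, a *stage of type $(t,i)$* takes as input $im$ registers of length $n_t$ on an even level. It has two parts.

1. Directly above the input is a *waiting line* of $\ell(t,i)$ successive copies of these registers, where $\ell(t,i)$ is the largest even integer with
$$\ell(t,i)\le\frac{(1-3\eta)\,n_t\ln2}{Ji}. \tag{3.2}$$
2. Above the waiting line is a hashing block for a surjective linear map. Its output is $(i-1)m$ registers, of length $n_t$ if $i>K+1$ and of length $n_{t-1}$ if $i=K+1$. The exception is type $(0,K+1)$, whose output is one register of length $n_0$.

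*Definition 3.1.* A *register game* is a tree of stages connected as follows.

1. The top stage has type $(0,K+1)$. Its output lies on level 2 and is copied to level 1, whose nodes are the children of the root.
2. For $i<2K$, the input of a stage of type $(t,i)$ is the output of one stage of type $(t,i+1)$.
3. The input of a stage of type $(t,2K)$ consists of the outputs of two stages of type $(t+1,K+1)$. If the sequence ends at $n_t$, these input registers are instead continued downward by copies forever.

There are $2^t$ stages of type $(t,i)$, side by side on the same levels. The levels occupied by the types $(t,K+1),\dots,(t,2K)$ form *epoch $t$*. Nodes unreachable from the root are discarded. We keep them in the analysis, since this can only increase the number of nodes and the information available to a procedure.

Give the inputs at the bottom of epoch $T$ independent uniformly random contents. These determine the contents of all registers above them. Because the maps are surjective, the distributions obtained for different $T$ are consistent. They define a random labeling, which we call the *uniform labeling*. Under it the root is "+" and has exactly one "+" child.

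## 4. *Preliminary Theorems*

Entropy $H$ and mutual information $I$ are measured with natural logarithms, and $h(x)=-x\ln x-(1-x)\ln(1-x)$. The first theorem says that evaluating a level removes a definite part of the uncertainty about it.

**Theorem 4.1.** *For every $J'\in(0,J)$ there is a constant $c>0$, depending only on $J'$ and $f^\pm$, with the following property. Let $X$ be a random vector of at most $N$ signs, and let $Z$ be a finitely valued random variable. Given $(X,Z)$, let the $Y_i$ be independent with p.f.s $f^{X_i}$. If $H_*=H(X\mid Z)>0$, then*

$$I(X;Y\mid Z)\ge\frac{J'H_*}{\ln(N/H_*)+c}.$$

**Proof.** Let $C(x)$ be the mutual information between a sign that is "+" with probability $x$ and its evaluation. Put $\xi_i=\Pr[X_i=+\mid X_{<i},Z]$, so that $H_*=\sum_i\mathbb E\,h(\xi_i)$.

Given $(X_{<i},Z)$, the vector $Y_{<i}$ is independent of $Y_i$. Hence $H(Y_i\mid Y_{<i},Z)\ge H(Y_i\mid X_{<i},Z)$, and

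$$I(X;Y\mid Z)=\sum_i\bigl[H(Y_i\mid Y_{<i},Z)-H(Y_i\mid X_i)\bigr]\ge\sum_i\mathbb E\,C(\xi_i). \tag{4.1}$$

Choose $\varepsilon\in(0,1)$ so that $J''=J'(1+\varepsilon)/(1-\varepsilon)$ is less than $J$. We have

$$C(x)\ge x\,\mathrm{KL}\bigl(f^+\,\|\,xf^++(1-x)f^-\bigr),$$

and this divergence tends to $\mathrm{KL}(f^+\|f^-)\ge J$ as $x\to0$. Also $h(x)\le x(1+\ln(1/x))$. Thus $C(x)\ge J''h(x)/(1+\ln(1/x))$ for all small $x>0$.

The symmetric statement holds near $x=1$. On every closed subinterval of $(0,1)$, the ratio $C/h$ has a positive lower bound, since $e$ is informative. So there is a $p_0\in(0,1/2)$ such that, whenever $0<p\le p_0$ and $p\le x\le1-p$,

$$C(x)\ge \frac{J''h(x)}{1+\ln(1/p)}.$$

For all other $x$ we have $h(x)\le h(p)$. In both cases $C(x)\ge J''(h(x)-h(p))/(1+\ln(1/p))$, and (4.1) gives

$$I(X;Y\mid Z)\ge\frac{J''\,(H_*-Nh(p))}{1+\ln(1/p)}. \tag{4.2}$$

Put $u=\ln(N/H_*)>0$, and define $p$ by $1+\ln(1/p)=(1+\varepsilon)u+c$. If $c$ is large enough, then for every $u>0$ we have $p\le p_0$ and

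$$Nh(p)\le H_*\,\bigl((1+\varepsilon)u+c\bigr)\exp(1-c-\varepsilon u)\le\varepsilon H_*.$$

Substitution in (4.2) completes the proof. □

The next theorem is a simple variant of the leftover hash lemma [4, 6].

**Theorem 4.2.** *Let $W$ be a random vector in $\mathrm{GF}(2)^a$, let $Y$ be finitely valued, and let $1\le a'\le a$ and $s>0$. Suppose that an event $G$ and a p.f. $Q$ satisfy*

$$\Pr[W=w,\ Y=y,\ G]\le2^{-a'}Q(y)\quad\text{for all }w,y.$$

*Then there is a p.f. $Q'$, and for each linear surjection $\varphi:\mathrm{GF}(2)^a\to\mathrm{GF}(2)^{a'}$ an event $G_\varphi\subseteq G$ determined by $G$, $W$, and $Y$, such that*

$$\Pr[\varphi(W)=z,\ Y=y,\ G_\varphi]\le2^{s+1-a'}Q'(y)\quad\text{for all }z,y,$$

*and the average of $\Pr[G\setminus G_\varphi]$ over $\varphi$ is at most $2^{-s}$.*

**Proof.** Write

$$\mu(w,y)=\Pr[W=w,Y=y,G],\qquad \nu_\varphi(z,y)=\sum_{w:\,\varphi(w)=z}\mu(w,y),$$

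and put $Q'(y)=(Q(y)+\Pr[Y=y])/2$. Let $G_\varphi$ be the part of $G$ on which $\nu_\varphi(\varphi(W),Y)\le2^{s+1-a'}Q'(Y)$. The first conclusion is then immediate.

A nonzero vector lies in the kernel of a uniformly random $\varphi$ with probability $(2^{a-a'}-1)/(2^a-1)\le2^{-a'}$. For fixed $(w,y)$, the average of $\nu_\varphi(\varphi(w),y)$ is therefore at most

$$\mu(w,y)+2^{-a'}\Pr[Y=y]\le2^{1-a'}Q'(y).$$

By Markov's inequality, $(w,y)$ is excluded for at most a fraction $2^{-s}$ of the maps. Multiply by $\mu(w,y)$ and sum. □

We can now show that register games hide their outcome. The idea is that each hashing block discards slightly more information than the waiting line below it has revealed.

**Theorem 4.3.** *Suppose that $J=\mathrm{KL}(f^+\|f^-)<\infty$, and let $0<\eta<1/5$. There are integers $q,K,m,\beta,n^*$, depending only on $\eta$ and $f^\pm$, with the following property. For every sequence satisfying $|n_t-n_{t-1}|\le1$ and $n_t\ge\max(n^*,\eta t)$, the linear maps of the register game $\Gamma$ can be chosen so that*

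1. *the root has $2^{n_0}$ children, and every other node has between 1 and $2^\beta$;*
2. *epoch $t$ has at least $(1-4\eta)(\ln2)^2n_t/J$ levels, each with at most $2^{t+(1+\eta)n_t}$ nodes;*
3. *whenever level $d$ lies in or above some epoch,*
$$D(\Gamma,e,d)\le3K\sum_t2^{-\eta n_t}.$$

**Proof.** *Choice of constants.* On the support of $f^+$, put $\lambda=\ln(f^+/f^-)$ and $L=\max f^+/f^-$. Then $1<L<\infty$, and $\lambda$ has mean $J$ under $f^+$. Hence there is a $\theta>0$ with

$$\ln\sum_yf^+(y)\exp(\theta\lambda(y))\le\theta J\,\frac{1-5\eta/2}{1-3\eta}. \tag{4.3}$$

Take $q\ge4/\eta$ and $m\ge\max(8,4/\theta)/\eta^2$. Take $K$ so large that

$$(1-3\eta)\sum_{i=K+1}^{2K}\frac1i>(1-4\eta)\ln2. \tag{4.4}$$

By (3.1), we can choose $\beta$, and then $n^*\ge2q$, so that every $n\ge n^*$ satisfies

$$L^{S(n)}\le2^{\eta n/2},\qquad R(q+1)\le2^{\eta n/2},\qquad \eta n\ge\max(K,2). \tag{4.5}$$

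Assertion (1) holds by construction. A level of epoch $t$ has at most $2^tR(q+1)2^{(1+2/q)n_t}\le2^{t+(1+\eta)n_t}$ nodes. Rounding in (3.2) loses at most $2K$ levels per epoch, so (4.4) gives the rest of assertion (2) once $n^*$ is large enough.

*The inductive claim.* Fix an epoch $T$, use the uniform labeling, and ignore all evaluations below epoch $T$. Put

$$s_t=t+\eta n_t,\qquad\Delta_t=t+2\eta n_t.$$

Consider a stage $v$ in epoch $t\le T$, and write $n=n_t$. Let $W$ be its input, of $a$ bits, and $Z$ its output, of $a'$ bits. For every type of stage,

$$a-a'\ge mn-Km\ge(1-\eta)mn. \tag{4.6}$$

Let $Y_v$ list the evaluations in $v$ and in the stages descended from it. Working upward, we construct a p.f. $Q_v$ and an event $G_v$, depending only on the contents and evaluations in those stages, such that

$$\Pr[Z=z,\ Y_v=y,\ G_v]\le2^{\Delta_t-a'}Q_v(y)\quad\text{for all }z,y. \tag{4.7}$$

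*Step 1: The lower stages.* Let $Y'$ list the evaluations in the stages descended from $v$. Let $G'$ be the intersection of the events for the stages immediately below $v$. We claim that there is a p.f. $Q_1$ with

$$\Pr[W=w,\ Y'=y,\ G']\le2^{\eta mn-a}Q_1(y). \tag{4.8}$$

At the bottom of epoch $T$ this holds because $W$ is uniform and $Y'$ is empty. Otherwise, apply (4.7) to the one stage below, or multiply the bounds for the two independent stages below. This gives (4.8) because $t\le n/\eta$ and $n_{t+1}\le n+1$, so that both $\Delta_t$ and $2\Delta_{t+1}$ are at most $8n/\eta\le\eta mn$.

*Step 2: The waiting line.* Let $Y''$ list the evaluations in the waiting line, and let $\Lambda$ be the sum of $\lambda(e(g))$ over its "+" nodes. This sum has $im\,\ell(t,i)\le(1-3\eta)mn\ln2/J$ independent terms. Put

$$G''=G'\cap\{\Lambda\le(1-2\eta)mn\ln2\}.$$

By (4.3) and Markov's inequality applied to $\exp(\theta\Lambda)$,

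$$\Pr[G'\setminus G'']\le2^{-\theta\eta mn/2}\le2^{-2n/\eta}\le2^{-s_t}. \tag{4.9}$$

Given $W$ and everything in the lower stages, each possible value $y''$ of $Y''$ has probability $\exp(\Lambda)\prod_gf^-(y''_g)$. The product runs over all nodes of the waiting line, so it is a p.f. that does not depend on $W$. By (4.8) and (4.6), there is therefore a p.f. $Q_2$ with

$$\Pr[W=w,\ (Y',Y'')=y,\ G'']\le2^{(1-\eta)mn-a}Q_2(y)\le2^{-a'}Q_2(y).$$

*Step 3: The linear map.* Apply Theorem 4.2 with $s=s_t$. It supplies an event $G_v\subseteq G''$ and a p.f. $Q_3$ with

$$\Pr[Z=z,\ (Y',Y'')=y,\ G_v]\le2^{s_t+1-a'}Q_3(y).$$

*Step 4: The evaluations inside the hashing block.* The event $G_v$ does not involve these evaluations. The block has at most $S(n)$ "+" nodes. Given everything below the block, any list $y'''$ of its evaluations thus has probability at most $L^{S(n)}\prod_gf^-(y'''_g)$. By (4.5), the resulting exponent is at most $s_t+1+\eta n/2-a'\le\Delta_t-a'$. This proves (4.7).

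*Choice of the maps.* Now choose the surjections of all stages independently and uniformly. The joint distribution used in Step 3 depends only on the maps strictly below $v$. By Theorem 4.2, the average of $\Pr[G''\setminus G_v]$ is at most $2^{-s_t}$.

Let $G$ be the event for the top stage. Epoch $t$ has $K2^t$ stages, so by (4.9) the average of $\Pr[\text{not }G]$ is at most

$$\sum_tK2^t\cdot2\cdot2^{-s_t}=2K\sum_t2^{-\eta n_t}.$$

A correct decision amounts to guessing the output of the top stage. Including the evaluations on level 1 costs a factor of at most $L\le 2^{\eta n_0}$ in (4.7). The evaluation of the root is independent of everything else, since the root is always "+". Summing (4.7) over the observations shows that, for any procedure,

$$\Pr[\text{correct and }G]\le L\,2^{-(1-2\eta)n_0}\le2^{-\eta n_0}.$$

Let $P_T$ be the best success probability under the uniform labeling, using all levels through epoch $T$. We have shown that its average over the maps is at most $3K\sum_t2^{-\eta n_t}$. Since $P_T$ is nondecreasing in $T$, monotone convergence gives the same bound for the average of $\sup_TP_T$. Some one choice of maps therefore satisfies the bound for all $T$.

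Finally, the worst-case success probability of a procedure is at most its success probability under the uniform labeling. This proves assertion (3). □

## 5. *The Central Results*

For the positive results we solve a harder problem than choosing a move: naming the signs of all children of the root, using the evaluations on levels $1,\dots,d$.

There are finitely many assignments of signs to level $d$, and finitely many deterministic procedures. By von Neumann's minimax theorem, it suffices to bound the least average error for every probability distribution on these assignments. A single randomized procedure then meets the same bound for every assignment. This procedure depends on $\Gamma$ only through levels $0,\dots,d$.

Fix such a distribution, and extend the signs upward by Fact 2.1. Let $X_k$ and $Y_k$ list the signs and the evaluations on level $k$. Define

$$H_k=H(X_k\mid Y_{k+1},\dots,Y_d)\quad(1\le k\le d),\qquad H_0=H(X_1\mid Y_1,\dots,Y_d).$$

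If $p$ is the largest probability in a distribution, then $1-p\le\ln(1/p)$, which is at most the entropy. Choosing the most probable value of $X_1$ therefore fails with probability at most $H_0$.

Since $X_{k-1}$ is a function of $X_k$, for $1\le k\le d$ we have

$$H_{k-1}\le H(X_k\mid Y_k,\dots,Y_d)=H_k-I(X_k;Y_k\mid Y_{k+1},\dots,Y_d). \tag{5.1}$$

There is nothing to prove if $H_0=0$, so we may assume that every $H_k$ is positive. Theorem 4.1 and the inequality $\ln(1-x)\le-x$ then give

$$\ln H_{k-1}\le\ln H_k-\frac{J'}{\ln N_k+c-\ln H_k}. \tag{5.2}$$

The denominator is positive because $H_k\le N_k\ln2$.

For the negative results we may assume that $J=\mathrm{KL}(f^+\|f^-)$. Otherwise, interchange the two players and the two signs.

We first treat graphs of bounded width.

**Theorem 5.1.** *Let $e$ be informative.*

1. *For every $J'\in(0,J)$ there is a constant $A$, depending only on $J'$ and $f^\pm$, such that every game graph with $N_1,\dots,N_d\le N$ satisfies*
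$$1-D(\Gamma,e,d)\le AN\exp\bigl(-\sqrt{2J'd}\,\bigr).$$
*The same error bound holds for naming the signs of all children of the root.*
2. *Suppose that $J<\infty$, and let $0<\varepsilon<1$. For all sufficiently large $N$, there is a game graph with at most $N$ nodes on every level such that*
$$D(\Gamma,e,d)\le\varepsilon\quad\text{for all }d\le(1-\varepsilon)\frac{(\ln N)^2}{2J}.$$

**Proof.** (1) Put $u_k=\ln N+c-\ln H_k>0$. By (5.2), $u_{k-1}\ge u_k+J'/u_k$, and so

$$u_{k-1}^2\ge u_k^2+2J'. \tag{5.3}$$

Thus $u_0\ge\sqrt{2J'd}$. Since $H_0=N\exp(c-u_0)$, we may take $A=\exp(c)$.

(2) Apply Theorem 4.3 with

$$n_0=\left\lfloor\frac{\log_2N}{1+\eta}\right\rfloor,\qquad n_t=n_0-t\quad\text{for }0\le t\le(1-\eta)n_0.$$

Its hypotheses hold for large $N$, since $n_t\ge\eta n_0\ge\eta t$. Every level has at most $2^{(1+\eta)n_0}\le N$ nodes. As $N\to\infty$, the number of levels in the epochs is at least

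$$\frac{(1-4\eta)(\ln2)^2}{J}\sum_tn_t=\left(\frac{(1-4\eta)(1-\eta^2)}{(1+\eta)^2}+o(1)\right)\frac{(\ln N)^2}{2J}.$$

Up to this depth, $D(\Gamma,e,d)\le3K(n_0+1)2^{-\eta^2n_0}$, which tends to 0. It remains only to choose $\eta$ small in terms of $\varepsilon$. □

For finite $J$, the worst case over graphs of width $N$ thus changes abruptly at depth $(\ln N)^2/2J$. At any smaller fixed multiple of $(\ln N)^2$, the probability of correct decision that can be guaranteed tends to 0 as $N$ increases. At any larger multiple it tends to 1.

We now come to the main theorem.

**Theorem 5.2.** *Let $e$ be informative.*

1. *If a game graph $\Gamma$ satisfies*
$$\limsup_{k\to\infty}\frac{\ln N_k}{\sqrt k}<\sqrt{8J},$$
*then there is a $\gamma>0$ such that $D(\Gamma,e,d)\ge1-\exp(-\gamma\sqrt d)$ for all large $d$.*
2. *Suppose that $J<\infty$, and let $\varepsilon>0$. There is an infinite game graph $\Gamma$, with a bounded number of moves per position, such that*
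$$\limsup_{k\to\infty}\frac{\ln N_k}{\sqrt k}\le\sqrt{8J}+\varepsilon\qquad\text{and}\qquad D(\Gamma,e,d)\le\varepsilon\quad\text{for every }d.$$

**Proof.** (1) Choose $\kappa>0$ greater than the upper limit, and $J'\in(0,J)$, such that $\kappa^2<8J'$. For all large $k$,

$$\ln N_j+c\le\kappa\sqrt k\quad\text{whenever }j\le k. \tag{5.4}$$

Put $z_k=(\ln H_k)/\sqrt k$, so that $z_k<\kappa$ for large $k$. Also put $\delta=(J'-\kappa^2/8)/\kappa>0$. For $0<z<\kappa$ we have $z(\kappa-z)\le\kappa^2/4$, and hence

$$\frac{J'}{\kappa-z}-\frac z2=\frac{J'-z(\kappa-z)/2}{\kappa-z}\ge\delta. \tag{5.5}$$

Suppose that $k$ is large and $z_k>0$. By (5.2), (5.4), and (5.5),

$$z_{k-1}\sqrt{k-1}\le z_k\sqrt k-\frac{z_k/2+\delta}{\sqrt k}.$$

Since $(k-\tfrac12)/\sqrt{k(k-1)}\le1+k^{-2}$ for $k\ge2$, it follows that

$$z_{k-1}\le z_k+\frac{\kappa}{k^2}-\frac\delta k\le z_k-\frac{\delta}{2k}. \tag{5.6}$$

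Choose $\tau\in(0,1)$ with $(\delta/2)\ln(1/\tau)>\kappa$. If $z_k$ were positive throughout $\tau d\le k\le d$, then for large $d$ the decrements in (5.6) would total more than $\kappa$. This is impossible, since $z_d<\kappa$. So $H_k\le1$ for some $k$ with $\tau d\le k\le d$.

For this $k$, put $u_j=\kappa\sqrt k-\ln H_j$ for $0\le j\le k$. By (5.2) and (5.4), these numbers satisfy (5.3). Since $u_k\ge\kappa\sqrt k$, we obtain $u_0^2\ge(\kappa^2+2J')k$. Therefore

$$\ln H_0\le-\bigl(\sqrt{\kappa^2+2J'}-\kappa\bigr)\sqrt{\tau d}.$$

Neither the constants nor the required size of $d$ depends on the distribution of the signs. This proves (1).

(2) Apply Theorem 4.3 with $n_t=n_0+t$ for all $t\ge0$. The branching is bounded, and for every $d$,

$$D(\Gamma,e,d)\le\frac{3K\,2^{-\eta n_0}}{1-2^{-\eta}}. \tag{5.7}$$

If level $k$ lies in epoch $t$, then

$$k\ge\frac{(1-4\eta)(\ln2)^2}{J}\sum_{j<t}(n_0+j)\ge\frac{(1-4\eta)(t\ln2)^2}{2J}.$$

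Consequently,

$$\ln N_k\le(2+\eta)\,t\ln2+(1+\eta)n_0\ln2\le(2+\eta)\sqrt{\frac{2Jk}{1-4\eta}}+(1+\eta)n_0\ln2.$$

The coefficient of $\sqrt k$ tends to $\sqrt{8J}$ as $\eta\to0$. Choose $\eta$ to make it at most $\sqrt{8J}+\varepsilon$, and then choose $n_0\ge n^*$ to make (5.7) at most $\varepsilon$. □

**Corollary 5.2.1.** *If $\ln N_k=o(\sqrt k)$, then $D(\Gamma,e,d)\to1$ for every informative $e$. This hypothesis cannot be replaced by "$\ln N_k\le\kappa\sqrt k$ for large $k$" for any fixed $\kappa>0$.*

**Proof.** The first statement follows from $J>0$. For the second, let $e$ report the sign with an error probability $p<1/2$ so close to $1/2$ that $8J<\kappa^2$, and apply Theorem 5.2(2). □

The negative results also apply to finite games. Cut a register game at any level beyond the search, and use the signs on that level as terminal values. The resulting finite games all have the same graph within the search, and a procedure that has not seen the terminal values is subject to the same bounds.

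## 6. *An Efficient Procedure*

The procedures of Section 5 come from the minimax theorem, and may be very expensive. When the graph grows slowly from every position, it suffices to use them at one fixed depth.

Call $\Gamma$ *slowly growing* if

1. at most $B(k)$ nodes lie within $k$ moves of any node, where $\ln B(k)=o(\sqrt k)$;
2. there is a rank function on the nodes that every move increases by at least 1 and at most a fixed integer $s$.

For example, suppose that a position is an integer vector together with the player to move. Suppose also that each move subtracts one of $M$ fixed nonzero vectors with nonnegative integer entries. Which moves are legal may depend on the position in any way. Then $B(k)=2(k+1)^M$ will do, and the negative of the sum of the coordinates is a rank function. This covers Bachet's game and all finite sums of subtraction games with finite subtraction sets.

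**Theorem 6.1.** *Let $\Gamma$ be slowly growing and $e$ informative. There is a $\gamma>0$ such that, for all large $d$, some depth $d$ procedure errs with probability at most $\exp(-\gamma d)$ on every labeling. It uses $O(d^2(N_0+\dots+N_d))$ operations. The constants depend only on $f^\pm$, $B$, and $s$.*

**Proof.** Fix $J'\in(0,J)$, let $A$ be as in Theorem 5.1, and put

$$\varepsilon_k=2AB(k)\exp\bigl(-\sqrt{2J'k}\,\bigr).$$

Since $\ln B(k)=o(\sqrt k)$, we can fix $k$ so that $2B(sk)\sqrt{\varepsilon_k}\le1/2$.

Apply Theorem 5.1(1) at depth $k$, taking a nonterminal node $g$ as the root. This gives an estimate of the sign of $g$ that is wrong with probability at most $\varepsilon_k$ on every labeling. The factor 2 in $\varepsilon_k$ allows the randomization to be approximated with a bounded number of coin tosses. Only finitely many neighborhoods of depth $k$ are possible, so an estimate takes a bounded number of operations. Compute each required estimate once, with independent coins.

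Put $t=\lfloor(d-1)/(sk)\rfloor$. For each child $g_0$ of the root, define an auxiliary game that starts at $g_0$ and lasts $(t-1)sk$ moves. Its *checkpoints* are the positions reached after $0,sk,\dots,(t-1)sk$ moves. If play reaches a terminal node of $\Gamma$, the sign of that node decides the winner. Otherwise Max wins exactly when at least half of the $t$ checkpoints are estimated to be "+".

Solve these games by backward induction on triples consisting of a node, the number of moves made, and the tally of "+" estimates. This takes the stated number of operations and uses no evaluation beyond level $d$. Choose a child whose auxiliary game is won by the player moving at the root, if there is one, and any child otherwise.

The player who truly wins at $g_0$ can keep play on nodes of that player's sign. If this player loses the auxiliary game, some possible sequence of $t$ checkpoints must contain at least $t/2$ wrong estimates. There are at most $B(sk)^t$ possible sequences.

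The estimate at a node of rank $x$ uses only evaluations at ranks in $(x,x+sk]$. Successive checkpoints differ in rank by at least $sk$, so the estimates along any fixed sequence are independent. The auxiliary game therefore has the wrong winner with probability at most

$$B(sk)^t\,2^t\,\varepsilon_k^{t/2}\le2^{-t}.$$

Summing over the at most $B(1)$ children of the root completes the proof. □

Combining estimates from several depths in this way is in the spirit of Althöfer's algorithm [2]. The new ingredient is Theorem 5.1, which removes the need for the original errors to be small.

## 7. *Discussion and Conclusions*

**7.1. Why a Square Root Appears.** Suppose that the uncertainty about a level consists of the locations of $M$ "+" nodes among $N$ nodes. Each location carries about $\ln(N/M)$ units of entropy, and evaluating the level reveals about $J$ of them. The divergence plays the same role in capacity per unit cost [12] and in the detection of a hidden path [3].

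Since each level is determined by the next, this loss must be made good from below. Thus $\ln M$ must increase by about $J/\ln(N/M)$ per level. With $\ln N=\kappa\sqrt k$ and $\ln M=z\sqrt k$, this requires $z(\kappa-z)\ge2J$, which is possible exactly when $\kappa^2\ge8J$. Inequality (5.5) is the rigorous form of this calculation.

**7.2. Traps.** Pearl [11] attributed the success of lookahead to positions whose values are recognized exactly. The present model shows a large effect of this kind.

Suppose that $J=\infty$. Then, for some $\alpha>0$, a node of either sign has probability at least $\alpha$ of receiving a value that is impossible for the other sign. From such an evaluation one can simulate an observation that reveals the sign with probability exactly $\alpha$ and otherwise reveals nothing. Hence $C(x)\ge\alpha h(x)$. Equations (4.1) and (5.1) give $H_{k-1}\le(1-\alpha)H_k$, and so

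$$1-D(\Gamma,e,d)\le N_d(1-\alpha)^d.$$

An arbitrarily small chance of recognizing wins and losses with certainty thus raises the growth that can always be tolerated from exponential in $\sqrt k$ to exponential in $k$.

**7.3. Scope of the Results.** The threshold concerns the class of all graphs with a given rate of growth. A particular graph that grows faster may still be easy, and nothing here shows that chess lies below the threshold at practical depths. The independence of errors at distinct positions is essential to the proofs, and the constants in Theorem 6.1 may be very large.

Two cases remain open. One is growth exactly at the threshold. The other is the best constant when the branching factor is prescribed, since the bound on branching in Theorem 5.2(2) depends on $\varepsilon$ and $e$.

**7.4. Conclusion.** In this model, sufficiently many transpositions do make reliable lookahead possible, provided that the search uses the evaluations of interior positions. No similarity between siblings is needed, and the evaluation function need not improve with depth. The exact growth threshold for this guarantee is $\exp\sqrt{8Jk}$ whenever $J$ is finite.

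## *Glossary*

| Term | Meaning |
|---|---|
| $C(x)$ | information given by one evaluation about a sign that is "+" with probability $x$ (Theorem 4.1) |
| $D(\Gamma,e,d)$ | best probability of correct decision that can be guaranteed at depth $d$ (Section 2.3) |
| epoch, stage | parts of a register game (Section 3.3) |
| $f^+,f^-$ | p.f.s of $e$ on "+" and "−" nodes (Section 2.2) |
| $H_k$ | for $k\ge1$, entropy of level $k$ given the deeper evaluations (Section 5) |
| $J$ | smaller of the two divergences between $f^+$ and $f^-$ (Section 2.2) |
| $N_k$ | number of positions at distance $k$ from the root (Section 2.1) |
| register | set of nodes whose single "+" node encodes a vector (Section 3.1) |

## REFERENCES

1. Aharonov, D., Ben-Or, M., Impagliazzo, R., and Nisan, N. Limitations of noisy reversible computation. arXiv:quant-ph/9611028, 1996.
2. Althöfer, I. An incremental negamax algorithm. *Artif. Intell. 43* (1990), 57–65.
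3. Arias-Castro, E., Candès, E.J., Helgason, H., and Zeitouni, O. Searching for a trail of evidence in a maze. *Ann. Statist. 36* (2008), 1726–1757.
4. Bennett, C.H., Brassard, G., Crépeau, C., and Maurer, U.M. Generalized privacy amplification. *IEEE Trans. Inf. Theory 41* (1995), 1915–1923.
5. Delcher, A.L., and Kasif, S. Improved decision-making in game trees: Recovering from pathology. *Proc. 10th National Conference on Artificial Intelligence* (1992), 513–518.
6. Impagliazzo, R., Levin, L.A., and Luby, M. Pseudo-random generation from one-way functions. *Proc. 21st ACM Symposium on Theory of Computing* (1989), 12–24.
7. Ishai, Y., Sahai, A., and Wagner, D. Private circuits: Securing hardware against probing attacks. *Proc. CRYPTO* (2003), 463–481.
8. Nau, D.S. Decision quality as a function of search depth on game trees. *J. ACM 30*, 4 (1983), 687–708.
9. Nau, D.S. On game graph structure and its influence on pathology. *Int. J. Comput. Inf. Sci. 12* (1983), 367–383.
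10. Nau, D.S., Luštrek, M., Parker, A., Bratko, I., and Gams, M. When is it better not to look ahead? *Artif. Intell. 174* (2010), 1323–1338.
11. Pearl, J. On the nature of pathology in game searching. *Artif. Intell. 20* (1983), 427–453.
12. Verdú, S. On channel capacity per unit cost. *IEEE Trans. Inf. Theory 36* (1990), 1019–1030.
13. Witsenhausen, H.S. Entropy inequalities for discrete channels. *IEEE Trans. Inf. Theory 20* (1974), 610–616.
14. Wyner, A.D., and Ziv, J. A theorem on the entropy of certain binary sequences and applications: Part I. *IEEE Trans. Inf. Theory 19* (1973), 769–772.
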